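# Optimal Convergence Exponents of Bandit Sampling on Large Doubly Heavy-Tailed Datasets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandit sampling tries to speed up training by learning which examples are informative. On doubly heavy-tailed data, existing analyses improve only the factors in front of the usual stochastic rates. We determine the largest possible gain on large datasets, up to logarithmic factors. We minimize a sum of $N$ convex, possibly nonsmooth losses over the unit ball in arbitrary dimension. Coordinate $i$ of any subgradient of the $j$-th most important loss has magnitude at most $i^{-\alpha}j^{-\beta}$, where $\alpha>1/2$ and $\beta\ge1$. The order of the features is known, the ranking of the examples is not, and losses may be queried in the ball of radius two. For accuracy $\varepsilon$ and $N\ge\varepsilon^{-7}$, the optimal number of epochs is $\tilde\Theta(\varepsilon^{-1/\alpha})$ with non-adaptive sampling and $\tilde\Theta(\varepsilon^{-1/(3\alpha+\beta-1)})$ with bandit sampling. Bandit sampling therefore at least triples the convergence exponent. With a strongly convex regularizer there is a phase transition: bandit sampling needs only polylogarithmically many epochs if $\alpha\ge1$, and $\tilde\Theta(\varepsilon^{-(1-\alpha)/(3\alpha+\beta-1)})$ otherwise. We also find the optimal complexity when the ranking is known. All bounds count oracle queries, and the lower bounds hold for randomized algorithms.**

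***Index Terms*—Bandit Sampling, Convex Optimization, Heavy Tails, Oracle Complexity.**

## I. Introduction

Training on a large dataset spends most of its gradient evaluations on examples that hardly affect the solution. Bandit sampling addresses this waste by using the observed gradients to decide which examples to visit next. Liu, Wu and Mozafari [2] combined it with Adam. Zhou *et al.* [1] combined it with AdaBelief [3] for convex losses and with SAdam [4] for strongly convex losses.

Both works measure the benefit on *doubly heavy-tailed* data, where the squared size of feature $i$ in example $j$ decays like $i^{-\gamma}j^{-\gamma}$ with $\gamma\ge2$. Their regret bounds remain of order $\sqrt T$ in the convex case, up to logarithms. In the strongly convex case of [1], the gain appears only inside a logarithm. Zhou *et al.* ask for a theory that goes beyond individual optimizers. Comparing two upper bounds cannot supply one, since a better optimizer might obtain the same gain with uniform sampling.

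We therefore compare the best algorithm that adapts its sampling with the best algorithm that does not. We impose the decay as a deterministic envelope $i^{-\alpha}j^{-\beta}$ on the subgradients of convex losses. The exponents in [1], [2] correspond to $\alpha=\beta=\gamma/2$. Put
$$s=3\alpha+\beta-1,\qquad \mu=\min\{\alpha,\beta-\tfrac12\}.$$

**Table I.** Optimal number of queries, up to logarithmic factors, in the model of Section III with $\alpha>1/2$, $\beta\ge1$ and $N\ge\varepsilon^{-7}$.

| Sampling | Convex | Strongly convex |
|---|---|---|
| Oblivious (e.g., uniform) | $N\varepsilon^{-1/\alpha}$ | $N\varepsilon^{-1/(2\alpha)}$ |
| Bandit | $N\varepsilon^{-1/s}$ | $N\varepsilon^{-(1-\alpha)_+/s}$ |
| Informed (ranking known) | $\varepsilon^{-1/\mu}$ | $\varepsilon^{-1/(2\mu)}$ |

Under these assumptions, our contributions are as follows.

- We give a bandit algorithm, ProbeBS, and a matching lower bound. At $\gamma=2$, adaptive sampling lowers the optimal number of epochs from $\varepsilon^{-1}$ to $\varepsilon^{-1/3}$.
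- Under strong convexity, we show that polylogarithmically many epochs suffice exactly when $\alpha\ge1$. This covers every $\gamma\ge2$, whereas oblivious sampling needs order $\varepsilon^{-1/\gamma}$ epochs.
- For a known ranking, we give an optimal algorithm. It beats the importance sampling rates $T^{-1/2}$ and $T^{-1}$ whenever $\beta>1$.

The main idea is to explore parameters as well as examples. Evaluating an example at a random, distant point reveals whether it can become informative near the current iterate. Feature decay makes the certified neighborhood large.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $t_+=\max\{t,0\}$. Unspecified constants depend only on $\alpha,\beta$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of logarithms of $N$ and of the other stated parameters. They hide no dependence on $d$.

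## II. Related Work

### A. Optimization Algorithms

The oracle model and the classical theory of subgradient and center-of-gravity methods are in [5]. ProbeBS is built on Lan's accelerated level method [6]. Carmon *et al.* [7] showed that balls of radius $K^{-3/2}$ suffice for convergence in $\tilde O(K)$ accelerated steps. Learning about a ball of radius $D^{-1/2}$ from unit perturbations in $D$ dimensions is familiar from parallel optimization [8]. We use these ideas to identify examples, and we charge the error from an overlooked example only once.

Our informed algorithm stores an affine minorant for each example, as in [11], and uses log-partition potentials, as in [10]. Subgradient and cutting-plane steps were combined in [9]. Dong *et al.* [12] use cutting planes for sums of losses with small supports. Recent work obtains fast rates for a single function with mismatched geometry [13] and analyzes SGD under power-law spectra [14]. These works do not treat an unknown ranking of examples.

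### B. Sampling Methods

Importance sampling with known gradient bounds is analyzed in [15]. The bandit samplers of [1], [2], [16]–[18] compete with the variance of a fixed distribution. This controls the constant in a stochastic gradient bound, but does not determine the optimal number of epochs. Retaining the examples found to matter goes back to Clarkson [19].

Our bandit lower bound uses a chain of random directions, as in [20]. Its links are hidden at random indices, as Carmon *et al.* [21] did to prove an $N\varepsilon^{-2/3}$ bound for the *maximum* of $N$ losses. Here the dimension needed to hide the chain also weakens its gradients, which produces the term $3\alpha$. Appendix C adapts standard arguments [5], [22]. To our knowledge, tight bounds under the doubly heavy-tailed envelope were not previously known.

## III. Preliminaries

### A. Finite Sums with Doubly Heavy Tails

Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be convex, and set
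$$F=\sum_{j=1}^Nf_j+\psi,\qquad \psi(x)=\frac\lambda2\|x\|^2,\qquad F^*=\min_{\mathbb B}F.$$
The *convex* case is $\lambda=0$ and the *strongly convex* case is $\lambda=1$.

A query is a pair $(j,x)$ with $\|x\|\le2$. It returns $f_j(x)$ and a subgradient $g_j(x)$, whose selection is part of the instance. Thus it reveals the tangent
$$f_j^x(z)=f_j(x)+\langle g_j(x),z-x\rangle\le f_j(z).$$
An epoch means $N$ queries.

Let $(a_i)$ and $(b_j)$ be known, nonnegative, nonincreasing sequences with $a_1=b_1=1$. We assume that for some permutation $\pi$, called the *ranking*, every subgradient $g$ of $f_j$ satisfies
$$|g_i|\le a_i\,b_{\pi(j)}\qquad(1\le i\le d).\tag{1}$$
Define
$$A_k=\Big(\sum_{k<i\le d}a_i^2\Big)^{1/2},\qquad B_k=\sum_{k<j\le N}b_j,\qquad G=1+A_0B_0.$$
Then $F$ is $G$-Lipschitz on $\mathbb B$.

The data are *doubly heavy-tailed* if $a_i=i^{-\alpha}$ and $b_j=j^{-\beta}$ with $\alpha>1/2$ and $\beta\ge1$. In this case $A_0=O(1)$, $G=O(1+\log N)$ and, for $k\ge1$,
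$$A_k=O(k^{1/2-\alpha}),\qquad B_k\le k^{1-\beta}(1+\log N).\tag{2}$$

### B. Three Sampling Models

All algorithms may be randomized and may choose their query *points* adaptively.

- An **oblivious** algorithm does not know $\pi$ and draws its sequence of indices before seeing any answer. This includes uniform sampling, reshuffling and full batches.
- A **bandit** algorithm does not know $\pi$, but may choose indices using past answers.
- An **informed** algorithm may also use $\pi$.

Let $Q_{\rm obl}$, $Q_{\rm ban}$ and $Q_{\rm inf}$ be the smallest query budgets with which an algorithm of each type outputs $x\in\mathbb B$ satisfying $F(x)\le F^*+\varepsilon$ with probability at least $3/4$. The guarantee must hold on every doubly heavy-tailed instance in every dimension. Throughout, $\varepsilon$ is smaller than a constant depending on $\alpha,\beta$.

## IV. Bandit Sampling for Convex Optimization

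We first present ProbeBS and analyze it under the general envelope (1). To cover the strongly convex case later, we work on
$$X=\{x\in\mathbb B:\|x-c\|\le\rho\},\qquad c\in\mathbb B,\quad 0<\rho\le1.$$
Given an integer $K\ge2$ and $\eta,\delta\in(0,1)$, set
$$r=\rho K^{-3/2},\qquad D=\Big\lfloor\frac{K^3}{4\rho^2}\Big\rfloor,\qquad R=2K+K\Big\lceil\log\frac{2G}\eta\Big\rceil,$$
$$S=R+1+\Big\lceil\frac{4G^2}{\eta^2}\Big\rceil,\qquad \tau_2=\frac{\eta^2}{GS},\qquad\tau_1=\frac{\eta\tau_2}{2G}.$$
Note that $r\le1/(2\sqrt D)$. A *probe* is a vector $\xi$ whose first $\min\{D,d\}$ coordinates are independent and uniform on $\{\pm D^{-1/2}\}$, and whose other coordinates are zero.

**Lemma 1:** Fix $y\in\mathbb B$ and $j$. With probability at least $3/32$ over a probe $\xi$,
$$\max_{\|x-y\|\le r}f_j(x)\le f_j(y)+\|g_j(y+\xi)\|+rA_Db_{\pi(j)}.\tag{3}$$

*Proof.* Let $x^\circ$ attain the maximum and take $g\in\partial f_j(x^\circ)$. Write $g=g'+g''$, where $g'$ consists of the first $D$ coordinates. The variable $Z=\langle g,\xi\rangle$ is symmetric, with $\mathbb EZ^2=\|g'\|^2/D$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
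$$Z\ge\frac{\|g'\|}{2\sqrt D}\ge r\|g'\|.$$
On this event,
$$f_j(y+\xi)\ge f_j(x^\circ)-r\|g'\|-r\|g''\|+Z\ge f_j(x^\circ)-rA_Db_{\pi(j)}.$$
Convexity and $\|\xi\|\le1$ give $f_j(y+\xi)\le f_j(y)+\|g_j(y+\xi)\|$. ■

The algorithm keeps a set $\mathcal I$ of examples found to be informative. Each round starts by querying all examples at and around a point $y$. Afterwards, $\|g_j(y)\|\le\tau_1$ for all $j\notin\mathcal I$. For $u\in X$, define
$$J(u)=\{j\notin\mathcal I:\|g_j(u)\|>\tau_2\},$$
$$L_u=\psi^u+\sum_{j\notin J(u)}f_j^u+\sum_{j\in J(u)}f_j^y,\tag{4}$$
where $\psi^u$ is the tangent of $\psi$ at $u$. Then $L_u$ is an affine minorant of $F$ with slope of norm at most $G$. It omits the unexpectedly large gradients, so it can be estimated cheaply.

**Lemma 2:** Given the answers at $y$, one can use $|\mathcal I|+O((1+N/S)\log(S/\delta))$ queries to find an affine function $\hat L$ such that, with probability at least $1-\delta/(2S)$,
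$$\sup_{\mathbb B}|\hat L-L_u|\le\eta,\qquad\|\nabla\hat L\|\le2G.$$

*Proof.* Compute the terms of (4) for $\psi$ and $\mathcal I$ exactly. Write each remaining term as
$$z\mapsto f_j(y)+\langle w_j,(1,z-y)\rangle,\qquad w_j\in\mathbb R^{d+1},$$
and set $w_j=0$ for $j\in\mathcal I$. One query at $u$ determines $w_j$.

Put $m_j=\min\{\tau_2,A_0b_{\pi(j)}\}$. The slope of the term has norm at most $m_j$. The first entry of $w_j$ is zero if $j\in J(u)$. Otherwise it lies between $\langle g_j(y)-g_j(u),u-y\rangle\ge-4m_j$ and $0$. Hence $\|w_j\|\le5m_j$ and $\sum_j\|w_j\|^2\le25\tau_2G$.

Average $Nw_j$ over $\lceil8100N/S\rceil$ independent uniform indices. By Chebyshev's inequality, the result is within $\eta/9$ of $\sum_jw_j$ with probability at least $3/4$. Repeat this $O(\log(S/\delta))$ times, and select a result within $2\eta/9$ of more than half of the results. With the required probability, such a result exists and has error at most $\eta/3$. Since $\|(1,z-y)\|\le\sqrt5$ on $\mathbb B$, both claims follow. ■

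---

**Algorithm 1** ProbeBS

**Input:** $c,\rho,K,\eta,\delta$ and a level $v\ge F(c)-2G$.

**Initialize:** $\mathcal C\leftarrow X$, $x\leftarrow c$, $z\leftarrow c$, $\mathcal I\leftarrow\emptyset$.

**Repeat for $R$ rounds:**

1. Set $y\leftarrow(1-1/K)x+z/K$ and draw $\lceil11\log(2NR/\delta)\rceil$ independent probes $\xi$. Query every example at $y$ and at every $y+\xi$. Add to $\mathcal I$ each example that returns a subgradient of norm above $\tau_1$.
2. Set $u\leftarrow(1-1/K)x+z/K$ and compute $\hat L$ by Lemma 2.
3. If $\hat L(z)\le v+2\eta$, go to step 4. Otherwise set $\mathcal C\leftarrow\mathcal C\cap\{\hat L\le v+\eta\}$. If $\mathcal C$ is empty, return "infeasible". If not, let $z$ be the projection of $c$ onto $\mathcal C$ and go to step 2.
4. Query every example at $u$ and add $J(u)$ to $\mathcal I$. If $F(u)<F(x)$, set $x\leftarrow u$.

**Return:** $x$. (Abort if step 2 is reached more than $S$ times.)

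---

**Theorem 1:** Assume (1). With probability at least $1-\delta$, ProbeBS with bisection on $v$ finds $x\in X$ such that
$$F(x)\le\min_XF+6\eta+\rho K^{-3/2}A_DB_K.\tag{5}$$
It uses $\tilde O\big(NK+(G/\eta)^3(K+G^2/\eta^2)^2\big)$ queries.

*Proof.* Consider one run. With probability at least $1-\delta$, all estimates satisfy Lemma 2, and in each round every example satisfies (3) for at least one probe. We work on this event.

We first bound the cost. Since $\hat L\le F+\eta$, the set $\mathcal C$ contains every point of $X$ with $F\le v$. So the answer "infeasible" implies $\min_XF>v$. The sets $\mathcal C$ are convex and nested. Thus, for an earlier projection $z$ and a later one $z'$,
$$\|z'-c\|^2\ge\|z-c\|^2+\|z'-z\|^2.\tag{6}$$
A cut that leaves $\mathcal C$ nonempty moves $z$ by at least $\eta/(2G)$. By (6) there are at most $4G^2/\eta^2$ such cuts, so the run does not abort.

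Every $j\in\mathcal I$ has $A_0b_{\pi(j)}>\tau_1$, so $|\mathcal I|\le G/\tau_1=2G^3S/\eta^3$. Step 2 therefore costs $\tilde O(N+G^3S^2/\eta^3)$ in total. Steps 1 and 4 cost $\tilde O(NK)$.

We next bound the error. Call a round *good* if it satisfies both of the following:

- the final $z$ is within $\rho/\sqrt K$ of its value at the start of the round;
- the set $J(u)$ in step 4 contains no example of rank at most $K$.

By (6), the first condition fails in at most $K$ rounds. The sets $J(u)$ in step 4 are pairwise disjoint, so the second also fails in at most $K$ rounds. Hence at least $K\log(2G/\eta)$ rounds are good.

In a good round, $\|u-y\|\le r$ at step 4. An example $j\in J(u)$ returned only subgradients of norm at most $\tau_1$ in step 1. Thus (3) gives
$$f_j(u)-f_j^y(u)\le2\tau_1+rA_Db_{\pi(j)}.$$
Moreover, $L_u$ is affine, $L_u(x)\le F(x)$ and $L_u(z)\le v+3\eta$. Therefore
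$$\begin{aligned}F(u)&=L_u(u)+\sum_{j\in J(u)}\big(f_j(u)-f_j^y(u)\big)\\&\le\Big(1-\frac1K\Big)F(x)+\frac{v+3\eta}K+\sum_{j\in J(u)}\big(2\tau_1+rA_Db_{\pi(j)}\big).\end{aligned}\tag{7}$$

The disjoint sets $J(u)$ contain at most $G/\tau_2$ examples in total. Over all good rounds, the last sum in (7) thus adds up to at most
$$2\tau_1G/\tau_2+rA_DB_K=\eta+rA_DB_K.$$
The quantity $(F(x)-v-3\eta)_+$ starts at no more than $2G$ and never increases. Iterating (7) over the good rounds gives
$$F(x)\le v+5\eta+rA_DB_K.$$

Finally, bisect $[F(c)-2G,F(c)]$. Raise the lower end when a run returns "infeasible", and otherwise lower the upper end. Stop when the length is at most $\eta$, and output the point associated with the upper end, initially $c$. This takes $O(\log(2G/\eta))$ runs. Dividing $\delta$ among them proves (5). ■

The next theorem is a lower bound of the same form.

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $K\ge5$, $N\ge2K$, $0<\rho\le1$ and $d\ge D':=\lceil CK^3\rho^{-2}\log N\rceil$. For every bandit algorithm making at most $NK/32$ queries, there is an instance satisfying (1) on which, with probability at least $1/2$, its output obeys
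$$F(x)-F^*\ge Ka_{D'}b_K-\lambda\rho^2/2.$$

The proof is in Appendix A. Together, the two theorems determine the convex rate.

**Theorem 3:** For doubly heavy-tailed data with $\lambda=0$ and $N\ge\varepsilon^{-7}$,
$$Q_{\rm ban}=\tilde\Theta\big(N\varepsilon^{-1/(3\alpha+\beta-1)}\big).$$

*Proof.* By (2) and $D\ge K^3/(8\rho^2)$, there are constants $C_1,c_1>0$ such that
$$\rho K^{-3/2}A_DB_K\le C_1\rho^{2\alpha}K^{-s}\log N,\tag{8}$$
$$Ka_{D'}b_K\ge c_1\rho^{2\alpha}K^{-s}(\log N)^{-\alpha}.\tag{9}$$

For the upper bound, apply Theorem 1 with $c=0$, $\rho=1$, $\eta=\varepsilon/12$ and $\delta=1/4$. Choose $K=\tilde O(\varepsilon^{-1/s})$ so that (8) is at most $\varepsilon/2$. Since $s>3/2$, the cost is $\tilde O(N\varepsilon^{-1/s}+\varepsilon^{-7})$.

For the lower bound, first note that more than $N/4$ queries are always necessary, for either value of $\lambda$. Indeed, place the loss $\sigma x_1$, with a random sign $\sigma$, at a random index among zero losses. With $N/4$ queries, the algorithm misses this index and outputs a point with $\sigma x_1\ge0$ with probability at least $3/8$. Its error is then at least $1/2$.

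Now set $\rho=1$ and take the largest $K$ for which the right side of (9) exceeds $\varepsilon$. If $K\ge5$, Theorem 2 gives $Q_{\rm ban}>NK/32=\tilde\Omega(N\varepsilon^{-1/s})$. If no such $K\ge5$ exists, then $\varepsilon^{-1/s}=\tilde O(1)$ and the bound $N/4$ suffices. ■

## V. Bandit Sampling for Strongly Convex Optimization

Strong convexity lets us shrink the search region while the probes keep their length. On a region of radius $\rho$, overlooked examples cause an error proportional to $\rho^{2\alpha}$, by (8). Halving the radius requires accuracy proportional to $\rho^2$. Comparing these two powers gives a transition at $\alpha=1$.

**Theorem 4:** For doubly heavy-tailed data with $\lambda=1$ and $N\ge\varepsilon^{-7}$,
$$Q_{\rm ban}=\begin{cases}\tilde\Theta(N),&\alpha\ge1,\\[2pt]\tilde\Theta\big(N\varepsilon^{-(1-\alpha)/(3\alpha+\beta-1)}\big),&1/2<\alpha<1.\end{cases}$$

*Proof.* We use the standard restart scheme. Let $x^*$ minimize $F$ on $\mathbb B$, and start with $c=0$ and $\rho=1$. Given $\|c-x^*\|\le\rho$, find $c'\in X$ with
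$$F(c')\le F^*+\rho^2/8.\tag{10}$$
Strong convexity gives $\|c'-x^*\|\le\rho/2$. Stop if $\rho^2/8\le\varepsilon$, and otherwise continue with $(c',\rho/2)$. There are $O(\log(1/\varepsilon))$ stages, all with $\rho^2\ge2\varepsilon$. We divide the failure probability among them.

By Theorem 1 and (8), we obtain (10) with $\eta=\rho^2/96$ and
$$K=\max\Big\{2,\big\lceil(16C_1\rho^{2\alpha-2}\log N)^{1/s}\big\rceil\Big\}=\tilde O\big(\varepsilon^{-(1-\alpha)_+/s}\big).$$
The total cost is $\tilde O(N\varepsilon^{-(1-\alpha)_+/s}+\varepsilon^{-7})$.

For $\alpha\ge1$, the lower bound $N/4$ was shown above. For $\alpha<1$, set $\rho^2=2\varepsilon$ and take the largest $K$ for which the right side of (9) exceeds $2\varepsilon$. If $K\ge5$, Theorem 2 gives $Q_{\rm ban}>NK/32=\tilde\Omega(N\varepsilon^{-(1-\alpha)/s})$. Otherwise the bound $N/4$ again suffices. ■

## VI. Comparison with Oblivious and Informed Sampling

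To measure the gain from bandit sampling, we need the optimal rates without adaptive sampling and with the ranking given in advance.

**Theorem 5:** For doubly heavy-tailed data and every $N$, we have $Q_{\rm obl}=\tilde\Theta(N\varepsilon^{-1/\alpha})$ if $\lambda=0$, and $Q_{\rm obl}=\tilde\Theta(N\varepsilon^{-1/(2\alpha)})$ if $\lambda=1$.

**Theorem 6:** For doubly heavy-tailed data and $N\ge\varepsilon^{-7}$, we have $Q_{\rm inf}=\tilde\Theta(\varepsilon^{-1/\mu})$ if $\lambda=0$, and $Q_{\rm inf}=\tilde\Theta(\varepsilon^{-1/(2\mu)})$ if $\lambda=1$. The upper bounds hold for every $N$.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The informed algorithm keeps an affine *belief* about each important loss. It handles a discrepancy between loss and belief by a soft cutting-plane step, at a resolution set by the size of the discrepancy.

In the convex case, the optimal error after $E$ epochs thus scales as $E^{-\alpha}$ with oblivious sampling and as $E^{-s}$ with bandit sampling, in the range of Table I. The ratio of the exponents is
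$$\frac s\alpha=3+\frac{\beta-1}\alpha\ge3.$$
By Theorem 5, no choice of momentum, step sizes or preconditioner recovers this gain under uniform sampling.

## VII. Conclusion and Future Work

We have determined the convergence exponents of oblivious, bandit and informed sampling for large convex finite sums with a doubly heavy-tailed envelope. Bandit sampling at least triples the convex exponent. Under strong convexity with $\alpha\ge1$, it replaces polynomially many epochs by polylogarithmically many.

These are worst-case query bounds. We do not bound arithmetic cost or claim that Adam-type updates attain them. The condition $N\ge\varepsilon^{-7}$ absorbs the additive cost in Theorem 1, and the bandit complexity for smaller $N$ remains open. The probes also use the room between the feasible ball and the query region, so the rates may differ if queries must be feasible.

## Appendix

### A. Proof of Theorem 2

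*Proof.* Draw $h_1,\dots,h_K$ independently and uniformly from $\{\pm1/\sqrt{D'}\}^{D'}$, padded with zeros. Set
$$m=\frac\rho{\sqrt{2K}},\qquad t=\frac m{4K},\qquad w=\frac{a_{D'}b_K\sqrt{D'}}2.$$
Let $u_0\equiv m$ and $u_k(x)=\langle h_k,x\rangle$. At uniformly random distinct indices $j_1,\dots,j_K$, place the losses
$$f_{j_k}(x)=w\big(u_{k-1}(x)-u_k(x)-t\big)_+.$$
All other losses are zero, and the oracle returns the zero subgradient wherever a loss vanishes. Subgradients are supported on the first $D'$ coordinates, with entries of magnitude at most $a_{D'}b_K$. Hence (1) holds.

*The optimal value.* By Hoeffding's inequality and a union bound, for large $C$ we have $|\langle h_k,h_l\rangle|\le1/(2K)$ for all $k\ne l$, except with probability $1/20$. The Gram matrix is then at least $I/2$. So the equations $u_1=\dots=u_K=m$ have a solution of squared norm at most $2Km^2=\rho^2$. All losses vanish there, and $F^*\le\lambda\rho^2/2$.

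*A simulated oracle.* Fix the algorithm's random seed and answer its queries in stages $k=1,\dots,K$. In stage $k$, queries to $j_1,\dots,j_k$ are answered truthfully, and all others receive value zero and subgradient zero. The first query to $j_k$ in this stage ends the stage. After stage $K$, all answers are truthful.

A point $x$ chosen during stage $k$, whether a query or the output, is chosen independently of $h_k,\dots,h_K$. Since $\|x\|\le2$, for each $l\ge k$ we have
$$\mathbb P\big(|u_l(x)|>t/2\big)\le2e^{-D't^2/32}\le2N^{-C/1024}.$$
There are at most $N^3$ pairs of a point and an index $l$. For large $C$, none of these events occurs, except with probability $1/20$. In that case $f_{j_l}$ vanishes at every point queried in stage $k$, for all $l>k$. The simulated and true interactions then coincide.

*The length of the stages.* In the simulation, condition on all $h_l$ and on $j_1,\dots,j_{k-1}$. The index $j_k$ is uniform among at least $N/2$ possibilities. Until it is hit in stage $k$, the queries do not depend on it. Hence stage $k$ ends within $N/4$ queries with conditional probability at most $1/2$.

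Completing all stages within $NK/32$ queries requires at least $7K/8$ such short stages. By the Azuma–Hoeffding inequality, this has probability at most $e^{-9K/32}\le1/4$.

Thus, with probability at least $1/2$, we have $F^*\le\lambda\rho^2/2$ and the true output satisfies $|u_K(x)|\le t/2$. Telescoping gives
$$F(x)\ge w\big(m-u_K(x)-Kt\big)\ge\frac{wm}2=\frac{a_{D'}b_K\rho\sqrt{D'}}{4\sqrt{2K}}\ge Ka_{D'}b_K,$$
provided $C\ge32$. Averaging over seeds and instances yields a fixed instance with the stated property. ■

### B. Upper Bounds in Theorems 5 and 6

**Proposition 1:** Suppose the data are doubly heavy-tailed, the ranking is known, and $\lambda\in[0,1]$. Let $X$ be as in Section IV and let $T\ge2$ be an integer. With $\tilde O(T)$ queries and probability at least $1-\delta$, one can find $x\in X$ with $F(x)\le\min_XF+\tilde O(\rho T^{-\mu})$.

Taking $c=0$ and $\rho=1$ gives the convex upper bound of Theorem 6. In the strongly convex case, (10) needs $T=\tilde O(\rho^{-1/\mu})=\tilde O(\varepsilon^{-1/(2\mu)})$ in each stage.

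For Theorem 5, regard $F/B_0$ as a problem with the single loss $B_0^{-1}\sum_jf_j$ and regularization parameter $\lambda/B_0$. With one loss we may take $\beta=\alpha+1$, so that $\mu=\alpha$. Each query is simulated by one cyclic epoch, which is oblivious.

*Proof of Proposition 1.* Relabel so that $\pi$ is the identity. Set $\kappa=1/40$, $F_X=\min_XF$, and
$$n=\min\{N,T\},\quad H=\sum_{j\le n}\frac1j,\quad p_j=\frac1{jH},\quad U=\sum_{j>n}f_j,\quad\Gamma=A_0B_n.$$
By (2), $\Gamma/\sqrt T=\tilde O(T^{-\mu})$.

A *belief* $\ell_j$, for $j\le n$, is a convex combination of tangents of $f_j$. Write $\Lambda=\psi+\sum_{j\le n}\ell_j$. Call the beliefs *$\Delta$-accurate* if
$$\Lambda+U\ge F_X-\Delta\quad\text{on }X.$$
The tangents at $c$ are $G$-accurate.

We will show that there are $\Delta_0=\tilde O(\rho T^{-\mu})$ and $M=\tilde O(T)$ with the following property. If $\Delta\ge\Delta_0$, Algorithm 2 turns $\Delta$-accurate beliefs into $\Delta/2$-accurate beliefs with high probability. Moreover, at least half of its iterates have error at most $\Delta$.

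For each power of two $W$ with $1\le W\le5TH/\kappa$, set $k_W=\lceil T/W\rceil$ and $P_W=\mathcal N(c,\rho^2I/k_W)$. Maintain a nonnegative convex function $q_W$, initially zero, and define
$$\Phi_W(x)=\sup_\theta\Big\{\langle\theta,x\rangle-\log\int e^{\langle\theta,z\rangle-q_W(z)/(\Delta W)}\,dP_W(z)\Big\}.$$
The measure here has full support and an everywhere finite Laplace transform. By exponential-family duality, $\Phi_W$ is finite, convex and differentiable. For $\theta=\nabla\Phi_W(x)$, normalizing the measure in the integral gives a log-concave distribution with mean $x$.

Using the functions $\Phi_W$ after step $t$, put
$$\Psi_t(x)=\Delta\sum_WW\Phi_W(x)+\frac{T\Delta}{2\rho^2}\|x-c\|^2+t\Lambda(x)+\sum_{i\le t}\langle\hat g_i,x-x_i\rangle.$$

---

**Algorithm 2** Belief refinement

**For** $t=1,\dots,M$:

1. Let $x_t$ minimize $\Psi_{t-1}+\Lambda$ on $X$.
2. Draw $j\sim p$, query it at $x_t$, and set
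$$m_t=\frac{\min\{f_j(x_t)-\ell_j(x_t),2\Delta\}}{p_j},\qquad\zeta_t(z)=m_t+\frac{\langle g_j(x_t)-\nabla\ell_j,z-x_t\rangle}{p_j}.$$
3. Let $W_t$ be the smallest $W$ with $m_t\le\kappa\Delta W$. Add $(1-\kappa)(\zeta_t)_+$ to $q_{W_t}$.
4. Draw $j'>n$ with probability $b_{j'}/B_n$ and set $\hat g_t=B_ng_{j'}(x_t)/b_{j'}$. If $n=N$, set $\hat g_t=0$.

---

Observe that $\|\hat g_t\|\le\Gamma$ and
$$W_t\le1+\frac{2m_t}{\kappa\Delta}\le\frac{5jH}\kappa.\tag{11}$$

*Step 1: growth of the potential.* We use two standard facts [23]. A real log-concave variable $Y$ satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$. A nonnegative log-concave variable $V$ satisfies $\mathbb EV^2\le2(\mathbb EV)^2$.

Suppose $y=\mathbb EY>0$. Applying the second fact to $Y$ conditioned on $Y>0$ gives $\mathbb EY_+^2\le2e(\mathbb EY_+)^2$. With $\omega=y/\mathbb EY_+\le1$, we obtain
$$-\log\mathbb Ee^{-Y_+}\ge\mathbb E\big(1-e^{-\omega Y_+}\big)\ge y-ey^2.\tag{12}$$
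The resulting bound is trivial if $y=0$.

Apply (12) to $Y=(1-\kappa)\zeta_t/(\Delta W_t)$ under the distribution of level $W_t$ with mean $x_t$. Here $0\le y\le\kappa$. Keeping the old $\theta$ in the supremum shows that the updated $\Delta W_t\Phi_{W_t}$ lies above the tangent of the old one at $x_t$ by at least $(1-4\kappa)m_t$.

The point $x_t$ still minimizes $\Psi_{t-1}+\Lambda$ on $X$ when $\Phi_{W_t}$ is replaced by its tangent at $x_t$. The resulting function is $(T\Delta/\rho^2)$-strongly convex. Hence
$$\min_X\Psi_t\ge\min_X\Psi_{t-1}+\Lambda(x_t)+(1-4\kappa)m_t-\frac{\rho^2\Gamma^2}{2T\Delta}.\tag{13}$$
Choose $\Delta_0$ large enough that the last fraction is at most $\kappa\Delta$. Note also that $\Psi_0\ge0$.

*Step 2: an upper bound on the potential.* Fix $x\in X$ and a level $W$, and write $k=k_W$. Let $\nu$ be the Gaussian with mean $x$ and independent coordinates, with standard deviation $\rho k^{-1/2-\alpha}$ for $i\le k$ and $\rho k^{-1/2}$ for $i>k$. Then $\mathrm{KL}(\nu\|P_W)\le k(\frac12+\alpha\log k)$. Jensen's inequality gives
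$$\Delta W\Phi_W(x)\le\mathbb E_\nu q_W+\Delta Wk\big(\tfrac12+\alpha\log k\big).$$
The last terms sum over $W$ to $\tilde O(T)\Delta$.

If step $t$ used example $j$ and level $W$, then by (2),
$$\mathbb E_\nu(\zeta_t)_+-\zeta_t(x)_+\le\frac{2b_j}{p_j}\frac\rho{\sqrt k}\big(A_0k^{-\alpha}+A_k\big)=O\big(\rho Hj^{1-\beta}(W/T)^\alpha\big).$$
If $\alpha\le1$, this is at most $W\cdot\tilde O(\rho T^{-\alpha})$. If $\alpha>1$, then (11) bounds it by $W\cdot\tilde O(\rho j^{\alpha-\beta}T^{-\alpha})$. Since $j\le T$, both bounds are at most $W\cdot\tilde O(\rho T^{-\mu})$. For suitable $\Delta_0$, the difference is therefore at most $\kappa^2\Delta W/2\le\kappa(\Delta+m_t)$.

Sum (13), and take $M=\tilde O(T)$ large enough to absorb the terms of size $\tilde O(T)\Delta$. For every $x\in X$, we get
$$\sum_t\big[\Lambda(x_t)+(1-5\kappa)m_t\big]\le M\Lambda(x)+\sum_t\big[\langle\hat g_t,x-x_t\rangle+(1-\kappa)\zeta_t(x)_+\big]+3\kappa\Delta M.\tag{14}$$

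*Step 3: concentration.* Let $\varphi_j\le f_j$ be the maximum of $\ell_j$ and the tangents collected for example $j$. Define
$$\bar m_t=\min\Big\{\sum_{j\le n}(f_j-\ell_j)(x_t),\,2\Delta\Big\},\qquad\hat U(x)=\frac1M\sum_t\big[U(x_t)+\langle\hat g_t,x-x_t\rangle\big].$$
For sufficiently large $M=\tilde O(T)$, the following three statements hold with probability at least $1-\delta$.

(a) For every $x$, $(1-\kappa)\sum_t\zeta_t(x)_+\le M\sum_{j\le n}(\varphi_j-\ell_j)(x)$. Indeed, $(\zeta_t)_+\le(\varphi_j-\ell_j)/p_j$, and by Chernoff's bound each $j$ is drawn at most $Mp_j/(1-\kappa)$ times.

(b) $\sum_tm_t\ge(1-\kappa)\sum_t\bar m_t-\kappa\Delta M$. Indeed, $0\le m_t\le b:=2\Delta TH$, and the conditional mean of $m_t$ is at least $\bar m_t$. So $\exp\big(b^{-1}\sum_{i\le t}[(1-e^{-\kappa})\bar m_i-\kappa m_i]\big)$ is a supermartingale, and Markov's inequality applies.

(c) $\hat U\le U+\kappa\Delta$ on $X$. The conditional mean $\bar g_t$ of $\hat g_t$ is a subgradient of $U$ at $x_t$. By [24], a sum of $M$ Hilbert-space martingale differences of norm at most $L$ has norm above $u$ with probability at most $2e^{-u^2/(2ML^2)}$. Apply this to $\hat g_t-\bar g_t$ and to $\langle\hat g_t-\bar g_t,c-x_t\rangle$. It gives $\hat U-U\le O(\rho\Gamma\sqrt{\log(2/\delta)/M})$ uniformly on $X$.

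Since the beliefs are $\Delta$-accurate,
$$(\Lambda+U)(x_t)+\bar m_t\ge\min\{F(x_t),F_X+\Delta\}.$$
Insert (a) and (b) into (14), add $\sum_tU(x_t)$ to both sides, and use $\bar m_t\le2\Delta$. For all $x\in X$,
$$F_X+\frac1M\sum_t\min\{F(x_t)-F_X,\Delta\}\le\Big(\sum_{j\le n}\varphi_j+\psi+\hat U\Big)(x)+16\kappa\Delta.\tag{15}$$

*Step 4: new beliefs and output.* At a minimizer of $F$ on $X$, the right side of (15) is at most $F_X+17\kappa\Delta$, by (c). Since $17\kappa<1/2$, at least half of the iterates have error at most $\Delta$.

Next minimize $\sum_j\varphi_j+\psi+\hat U$ on $X$. This needs no queries, because $\hat U$ is known up to an additive constant. By the optimality condition, each $\varphi_j$ can be replaced by a convex combination $\ell'_j$ of its active affine pieces without changing the minimum. By (15) and (c),
$$\sum_j\ell'_j+\psi+U\ge F_X-17\kappa\Delta\quad\text{on }X.$$
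So the new beliefs are $\Delta/2$-accurate.

Start from $\Delta=\max\{G,\Delta_0\}$ and halve repeatedly, ending with a run in which $\Delta_0\le\Delta<2\Delta_0$. Choose $O(\log(2/\delta))$ random iterates of this last run. With probability at least $1-\delta$, one has error at most $\Delta$.

For each chosen $x$, evaluate the first $n$ losses exactly. Estimate $U(x)-U(c)$ by averaging $\tilde O(T)$ samples of $B_n(f_{j'}(x)-f_{j'}(c))/b_{j'}$, with $j'$ drawn as in Algorithm 2. These samples are bounded in magnitude by $\rho\Gamma$, so Hoeffding's inequality gives accuracy $\Delta$. The candidate with the smallest estimated objective has error at most $3\Delta<6\Delta_0$. Dividing $\delta$ among the logarithmically many events completes the proof. ■

### C. Lower Bounds in Theorems 5 and 6

*Proof.* We use one construction for each tail.

*The feature tail.* Let $D$ be a power of two, and let $h_1,\dots,h_D$ be the orthonormal rows of a normalized Hadamard matrix. For independent random signs $\sigma_k$ and $m=\rho/\sqrt D$, set
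$$f(x)=D^{1/2-\alpha}\max_k|\langle h_k,x\rangle-\sigma_km|.$$
Its subgradient entries have magnitude at most $D^{-\alpha}$, so it is admissible at rank one. It vanishes at $m\sum_k\sigma_kh_k$, which has norm $\rho$. Let all other losses be zero.

At a query $x$, order the indices by decreasing $|\langle h_k,x\rangle|$, breaking ties by index. The oracle uses the first maximizing term in this order. Expose the unknown signs in the same order, stopping when a newly exposed sign has $\sigma_k\langle h_k,x\rangle\le0$. That term equals $|\langle h_k,x\rangle|+m$ and is at least as large as all later terms. The exposed signs therefore determine the answer.

Each new sign stops the scan with probability at least $1/2$. Treat the output as one more query. If $f$ is queried at most $T_1$ times in expectation, at most $2(T_1+1)$ signs are exposed in expectation. Choose $4(T_1+1)\le D<8(T_1+1)$. With probability at least $1/2$, some sign remains hidden. The last scan has then stopped, so the output satisfies $f(x)\ge\rho D^{-\alpha}$.

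For $\lambda=0$, taking $\rho=1$ gives error at least $D^{-\alpha}$. For $\lambda=1$, taking $\rho=D^{-\alpha}$ gives error at least $D^{-2\alpha}/2$. Hence success requires $T_1=\Omega(\varepsilon^{-1/\alpha})$ and $T_1=\Omega(\varepsilon^{-1/(2\alpha)})$, respectively.

For an informed algorithm with $T$ queries, take $T_1=T$. For an oblivious algorithm, place $f$ at a uniformly random index and take $T_1=T/N$. This completes the proof of Theorem 5.

*The example tail.* Given a budget $T$, let $n=C'T$ for a large integer constant $C'$. Set $f_j(x)=\sigma_jn^{-\beta}x_1$ for $j\le n$, with independent random signs, and let the other losses be zero. We may assume that exactly $T$ signs are queried.

Write $Z=\sum_j\sigma_j=Z'+Z''$, where $Z'$ sums the queried signs. Since $\mathbb E(Z')^2=T$, we have $|Z'|\le\sqrt n/100$ except with probability $10^4/C'$. Given the interaction, $Z''$ is a sum of $n-T$ independent signs. For large $C'$, the central limit theorem shows that with probability at least $0.4$, both $|Z''|\ge\sqrt n/50$ and $x_1Z''\ge0$ hold at the output $x$.

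Thus, with probability at least $1/3$, we have $F(x)\ge0$ and $|Z|\ge\sqrt n/100$. Meanwhile, $F^*=-n^{-\beta}|Z|$ if $\lambda=0$, and $F^*=-n^{-2\beta}Z^2/2$ if $\lambda=1$. Success therefore requires $T=\Omega(\varepsilon^{-1/(\beta-1/2)})$ and $T=\Omega(\varepsilon^{-1/(2\beta-1)})$, respectively. These instances need only $n=O(\varepsilon^{-2})\le N$ examples. Combining the two constructions proves Theorem 6. ■
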